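# Centralized versus Decentralized Data-sampling for Outer-synchronization of Time-varying Neural Networks: A Characterization of Weighted $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which norms allow the neurons of a contracting network to give up their common sampling clock. We consider time-varying recurrent networks with unit leak rates whose coupling has Lipschitz constant $\rho<1$ in a given norm on $\mathbb R^n$. In the worst case over networks and schedules, centralized data-sampling guarantees outer-synchronization up to the sampling interval $2/(1+\rho)$, whatever the norm. We prove that push-based decentralized data-sampling has the same threshold for all $\rho$ if and only if the norm is a weighted $\ell_p$ norm, $1\le p\le\infty$. This holds in every dimension and needs no smoothness or sign symmetry. For $n\ge3$ and every polyhedral norm other than weighted $\ell_1$ and $\ell_\infty$, the decentralized threshold is of exact order $1-\rho$. Two explicit examples illustrate the results.

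## 1. Introduction

A recurrent neural network is outer-synchronized when its trajectories forget their initial values. This property is usually established by finding a norm in which the network contracts. Weighted $\ell_1$ and $\ell_\infty$ norms were used by Davydov et al. (2024), and general quadratic norms by Gokhale et al. (2026). In continuous time, any norm is as good a certificate as any other.

In a digital implementation, however, the neurons work with sampled states. Lu, Zheng and Chen (2016) studied a centralized scheme, in which all neurons sample together, and a push-based decentralized scheme, in which each neuron broadcasts on its own clock. They stated parallel sufficient conditions in weighted $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. This raises a question: is the choice of these norms a convenience, or does decentralized sampling depend on it?

Several lines of work come close. Davydov et al. (2024) and Chen, Bullo and Dall'Anese (2025) obtained step sizes and sampling periods in general norms, with a single clock. For independent clocks, Xiao, Shi and Ren (2017) and Thomas et al. (2021) derived sufficient sampling intervals by quadratic methods. Siegmund and Stehlík (2019) showed by examples that using two sampling rates can change stability. The theory of asynchronous iterations allows more general delays and relies mainly on weighted maximum norms (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989) or on Hilbert norms with reduced steps (Peng et al., 2016). To our knowledge, no earlier work determines the norms in which independent clocks cost nothing.

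The present paper determines them, for time-varying networks with unit leak rates and $\rho$-Lipschitz coupling.

- In every weighted $\ell_p$ norm, the worst-case decentralized threshold equals the centralized one (Theorem 1).
- In every other norm, it is strictly smaller for $\rho$ near $1$, and the gap persists as $\rho\to1$ (Theorem 2).
- For $n\ge3$, it tends to zero as $\rho\to1$ in every other polyhedral norm (Theorem 3) and in a Baire-generic norm (Proposition 4).

All the counterexamples need only two clocks of the same period and different phases.

Theorem 2 is also a geometric characterization of $\ell_p$. Its classical predecessor is the theorem of Bohnenblust (1940), which assumes a lattice norm and dimension at least three. Here the planar case is the main step, and the lattice property is a conclusion.

## 2. Preliminaries and problem formulation

A *schedule* consists of sequences $0=t_0^i<t_1^i<\cdots\to\infty$, $i=1,\dots,n$. Its *gaps* are the numbers $t_{k+1}^i-t_k^i$. It is *centralized* if the sequences do not depend on $i$. Write $\hat u_i(t)=u_i(t_k^i)$ for $t\in[t_k^i,t_{k+1}^i)$. The push-based network of Lu, Zheng and Chen (2016) is

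$$\dot u_i=-\gamma_i(t)\hat u_i+\sum_{j=1}^n a_{ij}(t)g_j(\hat u_j)+I_i(t).\tag{1}$$

The coefficients are bounded and piecewise continuous, $\gamma_i>0$, and the difference quotients of $g_j$ lie in $[0,G_j]$.

**Definition 1.** System (1) reaches *outer-synchronization* under a schedule if $u(t)-v(t)\to0$ for any two solutions $u,v$ with that schedule.

**Definition 2.** For $\xi_1,\dots,\xi_n>0$, the *weighted $\ell_p$ norms* are $\|x\|_{p,\xi}=(\sum_i\xi_i|x_i|^p)^{1/p}$ for $1\le p<\infty$, and $\|x\|_{\infty,\xi}=\max_i|x_i|/\xi_i$.

**Definition 3.** Let $N$ be a norm on $\mathbb R^n$ and $0<\rho<1$. The class $\mathcal C(N,\rho)$ consists of the networks (1) with $\gamma_i\equiv1$ for which $x\mapsto A(t)g(x)$ is $\rho$-Lipschitz in $N$ for every $t$, where $A=(a_{ij})$.

The *decentralized threshold* $h_d(N,\rho)$ is the supremum of the numbers $h$ such that every network in this class reaches outer-synchronization under every schedule with gaps at most $h$. The *centralized threshold* $h_c(N,\rho)$ is defined in the same way with centralized schedules. We put

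$$H(N)=\inf_{0<\rho<1}h_d(N,\rho)=\lim_{\rho\uparrow1}h_d(N,\rho).$$

Thus $H(N)$ is the threshold that applies when the contraction margin $1-\rho$ is unknown. For a network in $\mathcal C(N,\rho)$, the difference $w=u-v$ satisfies

$$\dot w=-\hat w+z,\qquad N(z)\le\rho N(\hat w).\tag{2}$$

We write $N^*$ for the dual norm, $e_j$ for the basis vectors, and $P_j$ for the projection onto the $j$th coordinate. A *coordinate projection* is a sum of distinct $P_j$. A *dual pair* $(x,f)$ satisfies $N(x)=N^*(f)=\langle f,x\rangle=1$, and $f$ is then called a *normal* at $x$.

Two elementary facts will be used. First, if $0<h<2/(1+\rho)$ and $\sigma=\min\{1,2/h-1\}$, then

$$\sigma>\rho,\qquad |1-\theta|\le1-\sigma\theta\quad(0\le\theta\le h).\tag{3}$$

Second, if all gaps are at most $T$ and $1\le p<\infty$, Hölder's inequality on each sampling interval gives

$$\int_0^t|w_i-\hat w_i|^p\le T^p\int_0^t|\dot w_i|^p.\tag{4}$$

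Hence, if $\hat w$ and $\dot w$ belong to $L^p(0,\infty)$, so does $w$, and $w(t)\to0$.

The next proposition collects what standard arguments give in an arbitrary norm.

**Proposition 1.** *Let $K=\sum_j\|P_j\|$, with operator norms induced by $N$. Then*

$$\frac{1-\rho}{4K^2}\le h_d(N,\rho)\le h_c(N,\rho)=\frac2{1+\rho}.$$

*In particular, $0\le H(N)\le1$.*

**Proof.** For a centralized schedule with gaps at most $h<2/(1+\rho)$, (2) and (3) give

$$N(w(t_k+\theta))\le\big(1-(\sigma-\rho)\theta\big)N(w(t_k)),\qquad 0\le\theta\le t_{k+1}-t_k.$$

So $w\to0$. Conversely, $A=-\rho\,\mathrm{Id}$, $g(x)=x$ and constant gaps $2/(1+\rho)$ give $w(t_{k+1})=-w(t_k)$. This determines $h_c$.

For any schedule with gaps at most $h$, we have $N(\hat w(t))\le K\sup_{[t-h,t]}N(w)$ and $N(\dot w)\le2N(\hat w)$. Hence, for $t\ge 2h$,

$$N(w(t)-\hat w(t))\le2K^2h\sup_{[t-2h,t]}N(w).$$

Writing $\dot w=-w+(w-\hat w)+z$, we obtain

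$$D^+N(w)\le-(1-\rho)N(w)+4K^2h\sup_{[t-2h,t]}N(w).$$

By the inequality of Halanay (1966), a nonnegative continuous function $y$ with $D^+y\le-ay+b\sup_{[t-T,t]}y$ and $a>b\ge0$ tends to zero. This gives the lower bound. ∎

## 3. Decentralized data-sampling in weighted $\ell_p$ norms

In this section, we show that independent clocks cost nothing in a weighted $\ell_p$ norm. The result allows unequal, time-varying leak rates.

**Theorem 1.** *Let $0<\rho<1$, and let $\lambda_i(t)$ be piecewise continuous and bounded between two positive constants. Suppose that $\dot w_i=\lambda_i(t)(-\hat w_i+z_i)$, where at all times*

$$\sum_i\xi_i\lambda_i|z_i|^p\le\rho^p\sum_i\xi_i\lambda_i|\hat w_i|^p\quad(1\le p<\infty),\qquad\text{or}\qquad\|z\|_{\infty,\xi}\le\rho\|\hat w\|_{\infty,\xi}\quad(p=\infty).\tag{5}$$

*If*

$$\int_{t_k^i}^{t_{k+1}^i}\lambda_i\le h<\frac2{1+\rho}\qquad\text{for all }i,k,$$

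*then $\|w(t)\|_{p,\xi}\le\|w(0)\|_{p,\xi}$ and $w(t)\to0$. In particular, $h_d=h_c=2/(1+\rho)$ for every weighted $\ell_p$ norm.*

**Proof.** For $t\in[t_k^i,t_{k+1}^i]$ put $\theta=\int_{t_k^i}^t\lambda_i$. Then

$$w_i(t)=(1-\theta)w_i(t_k^i)+\int_{t_k^i}^t\rho\lambda_i\,\frac{z_i}{\rho}.\tag{6}$$

By (3), the total weight $|1-\theta|+\rho\theta$ on the right is at most one.

(1) Let $p<\infty$. Jensen's inequality and (3) give

$$|w_i(t)|^p-|w_i(t_k^i)|^p\le\int_{t_k^i}^t\lambda_i\big(\rho^{1-p}|z_i|^p-\sigma|\hat w_i|^p\big).$$

We sum along the clock of neuron $i$ first, so that every integral extends over $[0,t]$. Summing next over $i$ and using (5), we get

$$\|w(t)\|_{p,\xi}^p+(\sigma-\rho)\int_0^t\sum_i\xi_i\lambda_i|\hat w_i|^p\le\|w(0)\|_{p,\xi}^p.$$

Thus $\hat w$, $z$ and $\dot w$ belong to $L^p$. The gaps are bounded, so $w\to0$ by (4).

(2) Let $p=\infty$, and rescale the coordinates so that $\xi_i=1$. If $\|\hat w\|_\infty\le M$ on $[t_k^i,t)$, then (6) yields

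$$|w_i(t)|-\frac{\rho M}\sigma\le(1-\sigma\theta)\Big(|w_i(t_k^i)|-\frac{\rho M}\sigma\Big).$$

Induction over the merged sequence of sampling times, with $M=\|w(0)\|_\infty$, proves the bound. Now take any $M>\limsup\|w\|_\infty$. The inequality applies on all late intervals, and $0\le1-\sigma\theta\le e^{-\sigma\theta}$. Hence $\limsup\|w\|_\infty\le\rho M/\sigma$. Since $\rho<\sigma$, the upper limit is zero. ∎

Writing an Euler step as a convex combination is a standard device (Shu and Osher, 1988). The case $p=\infty$ follows the classical argument for asynchronous iterations, and $p=1$ is akin to conservative local time stepping (Osher and Sanders, 1983).

The $\ell_1$ hypothesis of Lu, Zheng and Chen now gives a sampling rule in which each neuron needs only its own coefficients.

**Proposition 2.** *Suppose that, for all $j$ and $t$,*

$$\mu_j:=\gamma_j-G_j\max\{a_{jj},0\}-G_j\sum_{i\ne j}\frac{\xi_i}{\xi_j}|a_{ij}|\ge\epsilon_0>0.$$

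*Put $\lambda_j=\gamma_j+G_j\max\{-a_{jj},0\}$. Then (1) reaches outer-synchronization under every schedule with $\int_{t_k^j}^{t_{k+1}^j}\lambda_j\le1$ for all $j,k$.*

**Proof.** Write $g_j(\hat u_j)-g_j(\hat v_j)=m_j\hat w_j$ with $0\le m_j\le G_j$. Then $\dot w_i=\lambda_i(-\hat w_i+z_i)$, where

$$\lambda_iz_i=(\lambda_i-\gamma_i+a_{ii}m_i)\hat w_i+\sum_{j\ne i}a_{ij}m_j\hat w_j.$$

The first coefficient has modulus at most $G_i|a_{ii}|$. Therefore $\sum_i\xi_i\lambda_i|z_i|\le\sum_j\xi_j(\lambda_j-\mu_j)|\hat w_j|$. Since $\lambda_j$ is bounded and $\lambda_j\ge\mu_j\ge\epsilon_0$, Theorem 1 applies with $p=1$, $h=1$ and some $\rho<1$. ∎

**Remark 1.** For $p=2$, condition (5) cannot be replaced by the symmetrized dominance condition of Lu, Zheng and Chen, even for centralized sampling. Take $n=2$, $\gamma_i=\xi_i=1$ and $g(x)=x$. Let $A$ alternate between $\frac32e_2e_1^\top$ and $\frac32e_1e_2^\top$ on unit intervals. The hypotheses of Proposition 1 in the arXiv version of their paper hold with $\epsilon_0=\epsilon_c=1/4$, and its rule gives $t_k=k$. Yet $w(0)=e_1$ leads to $w(2k)=(9/4)^ke_1$, so that proposition needs a further restriction.

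## 4. Decentralized data-sampling in general norms

In this section, we prove the converse of Theorem 1.

### 4.1. Periodic orbits under two clocks

Let $P$ be a coordinate projection, $Q=\mathrm{Id}-P$, and $0<\tau<h$. In the *staggered schedule*, defined on the whole real line, the neurons of $P$ sample on $h\mathbb Z$ and those of $Q$ on $\tau+h\mathbb Z$. A *cell* is an interval between consecutive sampling times. Prescribed samples and inputs define a solution of $\dot w=-\hat w+z$ exactly when

$$w_i(t+h)=(1-h)w_i(t)+\int_t^{t+h}z_i\tag{7}$$

at every sampling time $t$ of every neuron $i$.

**Lemma 1.** *Suppose that (2) has a nonzero solution under a staggered schedule, periodic with period a multiple of $h$, with $z$ constant on cells. Then $h_d(N,\rho)\le h$ and $H(N)<h$.*

**Proof.** On each cell set $A=zf^\top/N(\hat w)$, where $f$ is a normal at $\hat w/N(\hat w)$. Set $A=0$ if $\hat w=0$. Then $\|A\|\le\rho$ and $A\hat w=z$. So $w$ solves a periodic linear network of the required class, with $g(x)=x$ and zero input.

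It remains to start all clocks together. For $t\ge h$, a solution $y$ of this network is determined linearly by the data $(y(h),Q\hat y(h))\in\mathbb R^n\times Q\mathbb R^n$. The data of the solutions that tend to zero form a subspace, which is proper because of $w$.

Let all neurons sample a state $x$ at time $\tau$, and use a constant matrix $B$ with $\|B\|\le\rho$ on $[\tau,h)$. The resulting data are

$$\big(x+(h-\tau)(Bx-x),\;Qx\big).$$

As $B$ varies, differences of such data span $\mathbb R^n\times\{0\}$. As $x$ also varies, the data span the whole space. Hence some choice gives a solution that does not approach the zero solution. Shifting time by $\tau$ proves $h_d(N,\rho)\le h$.

Finally, let $(1+\rho)/2<c<1$. The function $w(t/c)$ is a periodic solution with gaps $ch$ and input $\hat w+(z-\hat w)/c$, evaluated at $t/c$. It satisfies (2) with the constant $(1+\rho)/c-1<1$. By the first part, $H(N)\le ch<h$. ∎

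### 4.2. A cyclic inequality

**Definition 4.** A norm $N$ satisfies the *cyclic inequality* if

$$\sum_{k=1}^m N(Px_k+Qx_{k-1})\,N^*(Pf_{k+1}+Qf_k)\le m\tag{8}$$

for every coordinate projection $P$, every $m$, and every $m$-periodic sequence of dual pairs $(x_k,f_k)$.

The excess of the left side over $m$ measures the gain that can be extracted from a small phase shift between two clocks.

**Lemma 2.** *If $H(N)=1$, then $N$ satisfies the cyclic inequality.*

**Proof.** Suppose that (8) fails. There are then $\rho_0\in(0,1)$ and an $m$-periodic sequence $y_k$ with

$$N(y_k)=\rho_0N(Px_k+Qx_{k-1}),\qquad\sum_{k=1}^m\langle Pf_{k+1}+Qf_k,y_k\rangle>m.$$

The numbers $\delta_k=\langle f_k,Py_{k-1}+Qy_k\rangle-1$ have positive mean $\bar\delta$. So $c_0=0$ and $c_{k+1}=c_k+\delta_k-\bar\delta$ define a periodic sequence.

Use the staggered schedule with $h=1$ and small $\tau$, and put

$$z=y_k\ \text{ on }[k,k+\tau),\qquad z=(1+\tau c_{k+1})x_{k+1}\ \text{ on }[k+\tau,k+1).$$

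By (7), there is a periodic solution with $Pw(k)=PX_k$ and $Qw(k+\tau)=QX_k$, where

$$X_k=(1-\tau)(1+\tau c_k)x_k+\tau(Py_{k-1}+Qy_k).$$

On $[k,k+\tau)$ we have $\hat w=PX_k+QX_{k-1}$, which tends to $Px_k+Qx_{k-1}$ as $\tau\to0$. For small $\tau$, therefore, either $z=0$ or $N(z)<N(\hat w)$ on this cell.

On $[k+\tau,k+1)$ we have $\hat w=X_k$, and for small $\tau$,

$$N(\hat w)\ge\langle f_k,X_k\rangle=1+\tau(c_k+\delta_k)-\tau^2c_k>1+\tau c_{k+1}=N(z).$$

A period contains finitely many cells, so (2) holds with some $\rho<1$. Lemma 1 gives $H(N)<1$. ∎

### 4.3. The case of two neurons

**Lemma 3.** *A norm on $\mathbb R^2$ that satisfies the cyclic inequality is a weighted $\ell_p$ norm.*

**Proof.** The hypothesis is preserved by rescaling or exchanging the coordinates. Assume $N(e_1)=N(e_2)=1$. Write dual pairs as $x=(a,b)$, $f=(r,s)$. To the step from $(x_k,f_k)$ to $(x_{k+1},f_{k+1})$ attach

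$$\alpha_k=N(a_{k+1},b_k)-1,\qquad\beta_k=N^*(r_{k+1},s_k)-1,$$

$$D_k=(1+\alpha_k)(1+\beta_k)-(a_{k+1}r_{k+1}+b_ks_k)\ge0.$$

Over a period, the terms $a_{k+1}r_{k+1}+b_ks_k$ sum to $m$. Inequality (8) with $P=P_1$ reads $\sum(1+\alpha_{k-1})(1+\beta_k)\le m$. Consequently, every cycle satisfies

$$0\le\sum_kD_k\le\sum_k(\alpha_k-\alpha_{k-1})\beta_k.\tag{9}$$

*Step 1: the norm is invariant under sign changes.* Let $b=\varphi(a)$ and $b=\psi(a)$ be the upper and lower boundaries of the unit ball, over the interior of its projection to the $a$-axis. Both are locally Lipschitz, and $\varphi>\psi$. Where both are differentiable, consider the two-cycle

$$x_0=(a,\varphi),\quad f_0=\frac{(-\varphi',1)}{\varphi-a\varphi'},\qquad x_1=(a,\psi),\quad f_1=\frac{(-\psi',1)}{\psi-a\psi'}.$$

The denominators are nonzero because no supporting line passes through the origin.

Here $\alpha_0=\alpha_1=0$, so (9) gives $D_0=0$. Thus $(r_1,s_0)$ attains its dual norm at $x_0$ and is a multiple of the unique normal $f_0$. Since $s_0\ne0$, we get $r_1=r_0$, that is, $\varphi'\psi=\varphi\psi'$.

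It follows that $\varphi/(\varphi-\psi)$ has zero derivative almost everywhere. Its value at $0$ is $1/2$, so $\psi=-\varphi$. Hence $N(a,b)=N(|a|,|b|)$ and $N^*(e_1)=N^*(e_2)=1$. As $x$ moves clockwise through the open first quadrant, $a$ and $r$ are nondecreasing, $b$ and $s$ are nonincreasing, and all four lie in $[0,1]$.

*Step 2: open chains.* Every finite chain of dual pairs $(x_0,f_0),\dots,(x_m,f_m)$ satisfies

$$\sum_{k=0}^{m-1}(\alpha_k-\alpha_{k-1})\beta_k\ge0,\qquad\text{where }\alpha_{-1}=0.\tag{10}$$

To see this, close the chain by returning from $(x_m,f_m)$ to $(x_0,f_0)$ along the unit circle, in one direction and in small steps. Repeat each pair of the return path once, including its two ends.

A repetition has $\alpha=\beta=0$. Every other return step therefore contributes $\alpha\beta$ to (9), and $|\alpha\beta|\le|\Delta a|\,|\Delta r|$, where $\Delta$ denotes the increment over the step. The normals turn monotonically, so $\sum|\Delta r|$ stays bounded. The contribution of the return path thus tends to zero with its mesh, which proves (10).

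*Step 3: corners.* Suppose that $x=(a,b)$, with $a,b>0$, has distinct extreme normals $f^\pm=(r^\pm,s^\pm)$, where $r^-<r^+$ and $s^->s^+$. Assume that $r^->0$. Choose dual pairs $(x_0,f_0)\to(x,f^-)$ with $a_0<a$, and apply (10) to the chain

$$(x_0,f_0),\quad(x,f^-),\quad(x,f^+).$$

Near the limit, we have

$$\alpha_0\ge r_0(a-a_0)>0,\qquad\alpha_1=0,\qquad\beta_0\to0,\qquad\beta_1\ge a(r^+-r^-)>0.$$

The sum in (10) is $\alpha_0(\beta_0-\beta_1)$, which is eventually negative. This contradiction shows that $r^-=0$. Exchanging the coordinates gives $s^+=0$. Then $f^-=e_2$, $f^+=e_1$ and $x=(1,1)$, so $N$ is the maximum norm.

We exclude this case from now on. The unit circle is then $C^1$ in the open first quadrant.

*Step 4: an accelerated chain.* The points of the circle with $a,b,r,s>0$ form a nonempty open arc $\Gamma$. Parametrize it by $a\in J$. The function $r(a)$ is continuous, positive and nondecreasing. Let $U$ be a primitive of $r$ and let $V=ar-U$, so that

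$$dU=r\,da,\qquad dV=a\,dr.$$

For a step along $\Gamma$ with $a_k\le a_{k+1}$, we claim that

$$r_k\Delta a\le\alpha_k\le r_{k+1}\Delta a,\qquad a_k\Delta r\le\beta_k\le a_{k+1}\Delta r.\tag{11}$$

The lower bounds follow by pairing with $f_k$ and $x_k$, respectively. The vector $(a_{k+1},b_k)$ lies in the cone spanned by $x_k$ and $x_{k+1}$. It is therefore normed by a unit functional $\tilde f$ with $\tilde r\le r_{k+1}$, and

$$1+\alpha_k=\langle\tilde f,x_k\rangle+\tilde r\Delta a\le1+r_{k+1}\Delta a.$$

Likewise, $(r_{k+1},s_k)$ lies in the cone spanned by $f_k$ and $f_{k+1}$. It attains its dual norm at a point $\tilde x$ of the arc from $x_k$ to $x_{k+1}$, and

$$1+\beta_k=\langle f_k,\tilde x\rangle+\tilde a\Delta r\le1+a_{k+1}\Delta r.$$

This proves (11). The increments of $U$ and $V$ obey the same bounds, so

$$|\alpha_k-\Delta U|\le\Delta a\,\Delta r,\qquad|\beta_k-\Delta V|\le\Delta a\,\Delta r.\tag{12}$$

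Take $c_0<c_1<c_2<c_3$ in $J$ with $U(c_1)-U(c_0)=U(c_2)-U(c_1)=L$. For a large integer $M$ put $\varepsilon=2L/M^2$. Starting from $a_0=c_0$, choose $a_0\le a_1\le\dots\le a_{2M}$ successively so that

$$(\alpha_0,\dots,\alpha_{2M-1})=\varepsilon\,(1,2,\dots,M,M-1,\dots,1,0).$$

This is possible for large $M$. Indeed, $N(a_k+t,b_k)\ge1+r(c_0)t$ for $t\ge0$. So, as long as $a_k\le c_3$, a next point exists in $J$ with $\Delta a=O(1/M)$. The errors in (12) then sum to $O(1/M)$. Since the prescribed $\alpha_k$ sum to $2L$, we have $U(a_{k+1})\le U(c_2)+O(1/M)$, and the chain never passes $c_3$.

The same estimate shows that $a_M\to c_1$ and $a_{2M}\to c_2$. For this chain, (10) says that $\sum_{k<M}\beta_k\ge\sum_{k\ge M}\beta_k$. Letting $M\to\infty$ and using (12), we find

$$V(c_1)-V(c_0)\ge V(c_2)-V(c_1).\tag{13}$$

*Step 5: identification of the arc.* Along $\Gamma$ we have $r\,da+s\,db=0$ and $ar+bs=1$. Exchanging the coordinates therefore reverses $\Gamma$ and replaces $U,V$ by $-U,-V$, up to constants. Step 4 then gives the reverse of (13).

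So $V$ is a continuous, midpoint-affine, nondecreasing function of $U$. Write $V=(p-1)U+\text{const}$ with $1\le p<\infty$. Then $ar=pU+\text{const}$, so $r$ is $C^1$ and $ar'=(p-1)r$. Thus $r=Ca^{p-1}$ with $C>0$. From $-\varphi'/\varphi=r/(1-ar)$ we obtain

$$Ca^p+C'b^p=1,\qquad(r,s)=(Ca^{p-1},C'b^{p-1})\qquad\text{on }\Gamma,$$

with $C'>0$. At an endpoint of $\Gamma$ inside the open quadrant, continuity of the normal would force $r=0$ or $s=0$, contrary to this formula. Hence the endpoints are $e_2$ and $e_1$, so $C=C'=1$ and $N$ is the $\ell_p$ norm. ∎

### 4.4. The characterization

**Theorem 2.** *For any norm $N$ on $\mathbb R^n$, the following are equivalent:*

1. *$N$ is a weighted $\ell_p$ norm for some $1\le p\le\infty$;*
2. *$h_d(N,\rho)=h_c(N,\rho)$ for all $\rho\in(0,1)$;*
3. *$H(N)=1$;*
4. *$N$ satisfies the cyclic inequality.*

**Proof.** Theorem 1, Proposition 1 and Lemma 2 give $1\Rightarrow2\Rightarrow3\Rightarrow4$. Assume statement 4 and $n\ge2$, and rescale so that $N(e_i)=1$.

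Let $x,y$ be nonzero vectors with disjoint supports. The planar norm $(a,b)\mapsto N(ax+by)$ inherits the cyclic inequality. Indeed, extend its normals to $\mathbb R^n$ by the Hahn–Banach theorem, and apply (8) with $P$ the projection onto the support of $x$, or of $y$. Restricting a functional back to the plane cannot increase its norm. By Lemma 3, there is an exponent $p(x,y)$ with

$$N(ax+by)=\big\|\big(aN(x),\,bN(y)\big)\big\|_{p(x,y)}.\tag{14}$$

In particular, $N$ is invariant under sign changes, and hence nondecreasing in the modulus of each coordinate.

Put $p_{ij}=p(e_i,e_j)=p_{ji}$. For $y\ne0$ with $y_i=0$, monotonicity and convexity give

$$\max_{j\ne i}N(e_i+ty_je_j)\le N(e_i+ty)\le\max_{j\ne i}N(e_i+nty_je_j).$$

By (14), $N(e_i+ty)-1$ has exact order $t^{p(e_i,y)}$ as $t\downarrow0$, and it vanishes for small $t$ if the exponent is infinite. Comparing orders yields

$$p(e_i,y)=\min\{p_{ij}:y_j\ne0\}.$$

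On the other hand, $2^{1/p(e_i,y)}=N(e_i+y/N(y))$ is continuous in $y$. Taking $y=e_j+\varepsilon e_l$ and $\varepsilon\to0$ shows that $p_{ij}\le p_{il}$ for all $j,l\ne i$. By symmetry all $p_{ij}$ equal one number $p$, and then $p(e_i,y)=p$ always. Splitting off one coordinate at a time in (14) gives $N=\|\cdot\|_p$. ∎

For sufficiently round norms, the loss is at most a constant factor. The following estimate is the usual energy argument for delayed iterations (compare Bertsekas and Tsitsiklis, 1989).

**Proposition 3.** *Suppose that $W=N^2/2$ is $m$-strongly convex and has an $L$-Lipschitz gradient, with respect to the Euclidean norm $|\cdot|$. Then $H(N)\ge m/(2L)$. In particular, $0<H(N)<1$ for every non-diagonal quadratic norm.*

**Proof.** By (2) and strong convexity,

$$\rho^2W(\hat w)\ge W(\hat w+\dot w)\ge W(\hat w)+\langle\nabla W(\hat w),\dot w\rangle+\frac m2|\dot w|^2.$$

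Hence

$$\frac d{dt}W(w)\le-(1-\rho^2)W(\hat w)-\frac m2|\dot w|^2+L|w-\hat w|\,|\dot w|.$$

If the gaps are at most $m/(2L)$, the last two terms together have nonpositive integral over $[0,t]$, by (4) and the Cauchy–Schwarz inequality. So $\hat w$ and $\dot w$ belong to $L^2$, and $w\to0$. The last assertion follows from Theorem 2. ∎

## 5. Collapse of the sampling interval

In this section, we show that for $n\ge3$ a polyhedral norm has either $H=1$ or $H=0$. A *ridge* of a polytope in $\mathbb R^n$ is a face of dimension $n-2$. It lies in exactly two facets.

**Lemma 4.** *Let $n\ge3$, and let $N$ be a polyhedral norm other than weighted $\ell_1$ or $\ell_\infty$. Then the unit ball has a ridge $F$, with adjacent facet normals $f^\pm$, such that*

$$d_j(f_j^+-f_j^-)\ne0$$

*for some vector $d$ parallel to $F$ and some index $j$.*

**Proof.** Suppose not. The vectors parallel to a ridge form the annihilator of $\operatorname{span}(f^+,f^-)$. So this plane contains $e_j$ whenever $f_j^+\ne f_j^-$. Every ridge is therefore of one of two types:

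- (a) $f^+-f^-$ is a multiple of one basis vector;
- (b) $f^+$ and $f^-$ are supported in a common pair of coordinates.

The facet with normal $f$ is cut out of the hyperplane $\langle f,x\rangle=1$ by the inequalities $\langle\tilde f-f,x\rangle\le0$, where $\tilde f$ runs over the adjacent normals.

Suppose that $f$ has at least two nonzero entries and that $f_l=0$. The inequalities of type (b) do not involve $x_l$. Those of type (a) restrict at most its sign, and they cannot force $x_l=0$, because the facet has dimension $n-1$. So the facet contains a ray parallel to $e_l$, which is impossible. Hence every facet normal has either one or $n$ nonzero entries.

If some normal has $n\ge3$ nonzero entries, all ridges of its facet are of type (a). The adjacent normals then have at least $n-1\ge2$ nonzero entries, hence $n$. The adjacency graph of the facets is connected, so this holds for all facets. Each facet is thus defined in its hyperplane by sign constraints, and its vertices lie on the coordinate axes. This makes $N$ a weighted $\ell_1$ norm.

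Otherwise every facet normal has one nonzero entry, and $N$ is a weighted $\ell_\infty$ norm. Both cases were excluded. ∎

**Theorem 3.** *Let $n\ge3$, and let $N$ be a polyhedral norm other than weighted $\ell_1$ or $\ell_\infty$. There are constants $c,C>0$, depending on $N$, such that*

$$c(1-\rho)\le h_d(N,\rho)\le C(1-\rho)\qquad(0<\rho<1).$$

**Proof.** The lower bound is in Proposition 1. For the upper bound, take $F,f^\pm,d,j$ from Lemma 4. Choose $x$ in the relative interior of $F$, and scale $d$ so that $x\pm2d\in F$. Put

$$f=\tfrac12(f^++f^-),\qquad q=\tfrac12(f^+-f^-),\qquad P=P_j,\qquad R=P-Q.$$

Then $\langle f,x\rangle=1$, $\langle q,x\rangle=\langle q,d\rangle=0$, and $\langle q,Rd\rangle=2q_jd_j\ne0$. Moreover,

$$N(y)\ge\langle f,y\rangle+|\langle q,y\rangle|\quad(y\in\mathbb R^n),\qquad N(tx\pm d)=t\quad(t\ge\tfrac12).\tag{15}$$

Use the staggered schedule with $h\le1$ and $\tau=h/2$. For vectors $\zeta_1,\zeta_2$ and a number $\varepsilon$, set

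$$\kappa=\frac h{4-2h},\qquad\omega=-\kappa(R\zeta_1+\zeta_2).$$

Prescribe the following values on the four cells of $[0,2h)$:

$$\begin{array}{c|c|c}\text{cell}&z&\hat w\\\hline1&(1+\varepsilon)x+\zeta_1&x+R\omega\\2&(1-\varepsilon)x+\zeta_2&x+\omega\\3&(1+\varepsilon)x-\zeta_1&x-R\omega\\4&(1-\varepsilon)x-\zeta_2&x-\omega\end{array}\tag{16}$$

The value $P(x+\omega)$ is held on cells 1 and 2, and $Q(x+\omega)$ is held on cells 2 and 3. On these two holding intervals, (7) is the $P$-part and the $Q$-part, respectively, of the identity

$$(1-h)(x+\omega)+\frac h2(2x+R\zeta_1+\zeta_2)=x-\omega.$$

The other two holding intervals follow by changing the signs of $\zeta_1,\zeta_2,\omega$. So (16) defines a $2h$-periodic solution of $\dot w=-\hat w+z$.

Now choose $\zeta_1=\eta_1x$ and $\zeta_2=\eta_2x-d$, with scalars satisfying

$$\eta_1=\langle f,R\omega\rangle,\qquad\eta_2=\langle f,\omega\rangle.$$

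This is a linear system for $(\eta_1,\eta_2)$ with matrix $\mathrm{Id}+O(h)$ and right side $O(h)$. For small $h$ it has a solution of size $O(h)$, and then $\omega=\kappa d+O(h^2)$. Set

$$\varepsilon=\tfrac12|\langle q,R\omega\rangle|=\kappa|q_jd_j|+O(h^2).$$

By (15), for small $h$,

$$\begin{aligned}N(z)&=1\pm\eta_1+\varepsilon,&N(\hat w)&\ge1\pm\eta_1+2\varepsilon&&\text{on cells 1 and 3},\\N(z)&=1\pm\eta_2-\varepsilon,&N(\hat w)&\ge1\pm\eta_2&&\text{on cells 2 and 4}.\end{aligned}$$

Thus $N(z)\le N(\hat w)-\varepsilon$ on every cell, while $N(\hat w)\le2$. So (2) holds with $\rho=1-c_1h$, for a constant $c_1>0$ and all small $h$.

Lemma 1 gives $h_d(N,\rho)\le(1-\rho)/c_1$ for $\rho$ near $1$. The remaining values of $\rho$ are covered by $h_d\le2$. ∎

**Proposition 4.** *For $n\ge3$, the norms with $H(N)=0$ form a dense $G_\delta$ set in the complete metric space of norms on $\mathbb R^n$ with distance $\max_{x\ne0}|\log(N(x)/N'(x))|$.*

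**Proof.** If $N'$ is within distance $\delta$ of $N$ and $e^{2\delta}\rho<1$, then $\mathcal C(N,\rho)\subset\mathcal C(N',e^{2\delta}\rho)$. A network and a schedule that witness $H(N)<1/k$ therefore witness it for all nearby norms. So each set $\{H<1/k\}$ is open.

The polyhedral norms with more than $2^n$ facets are dense, and none is a weighted $\ell_1$ or $\ell_\infty$ norm. By Theorem 3, they belong to all these open sets. ∎

## 6. Numerical examples

In this section, we give two examples that can be checked by hand.

**Example 1.** Let $N(x)=\max\{|x_1|+|x_2|,\,|x_3|\}$, which is built from $\ell_1$ and $\ell_\infty$. For $0<h\le1$, use (16) with

$$P=P_1,\quad x=(1,1,2),\quad\varepsilon=\frac h{40-20h},\quad\zeta_1=2\varepsilon x,\quad\zeta_2=(-\tfrac12,\tfrac12,0).$$

Then $\omega=(a,-a,b)$, where $a=5\varepsilon-20\varepsilon^2\ge4\varepsilon$ and $b=40\varepsilon^2$. The periodic orbit is as follows.

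| cell | $\hat w$ | $N(\hat w)$ | $N(z)$ |
|---|---|---|---|
| 1 | $(1+a,\,1+a,\,2-b)$ | $2+2a$ | $2+6\varepsilon$ |
| 2 | $(1+a,\,1-a,\,2+b)$ | $2+b$ | $2-2\varepsilon$ |
| 3 | $(1-a,\,1-a,\,2+b)$ | $2+b$ | $2-2\varepsilon$ |
| 4 | $(1-a,\,1+a,\,2-b)$ | $2$ | $2-2\varepsilon$ |

It is realized by the nonnegative matrices $A=zf^\top/N(\hat w)$, with $f=(1,1,0)$ on cells 1 and 4, and $f=(0,0,1)$ on cells 2 and 3. Their operator norms are at most $(1+3\varepsilon)/(1+4\varepsilon)\le1-h/40$.

For $h=0.04$ this is a network in $\mathcal C(N,0.999)$. It reaches outer-synchronization under every centralized schedule with gaps at most $1$. With two clocks that sample 25 times as often, half a period apart, it sustains a nonzero periodic orbit.

**Example 2.** Let $N(a,b)=\max\{|a|,\,|b|,\,\frac23(|a|+|b|)\}$. Put $x=(\frac12,1)$, $y=(1,\frac12)$ and $f=(\frac23,\frac23)$. For the cycle

$$(x,f),\quad(y,f),\quad(y,e_1),\quad(y,f)$$

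and $P=P_1$, the left side of (8) is $\frac23+\frac{16}9+\frac23+1=\frac{37}9>4$. Lemma 2 turns this into a contracting network of two neurons that fails to synchronize with gaps smaller than $1$.

## 7. Conclusions

In this paper, we compared centralized and push-based decentralized data-sampling for time-varying networks with unit leak rates and contracting coupling. The two worst-case thresholds agree for all contraction factors exactly in the weighted $\ell_p$ norms. Non-diagonal quadratic norms lose a constant factor as $\rho\to1$. In dimension at least three, the remaining polyhedral norms allow only an interval of order $1-\rho$.

The counterexamples use linear activations and switching weights, so they do not settle the same question for constant weights. A description of all norms with $H(N)>0$ also remains open.
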